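# Robust Curve Fitting in Every Chebyshev Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust fitting of algebraic and trigonometric polynomials relies on Bernstein's inequality, the discrete Remez inequality, and the substitution $x=\cos\theta$. We ask whether these tools need anything beyond the fact that a polynomial has few roots, and show that they do not. Let $U$ be a Chebyshev space on a compact interval: a $k$-dimensional space of continuous real functions whose nonzero members have at most $k-1$ zeros. We prove that the curve of normalized evaluation functionals of $U$ has length at most $\frac{\pi^2}{2}(k-1)$ in every norm. The constant cannot be lowered below 4. This has three consequences.**

1) **Some set of at most $5k/\epsilon$ points determines the sup norm on $U$ up to a factor $1-\epsilon$.**
2) **If $U$ contains the constants, then in a suitable coordinate it satisfies Bernstein's inequality, with a constant only $\pi/2$ times the one for polynomials.**
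3) **For any fixed outlier probability $\rho<1/2$ and fixed $\epsilon$, an unknown $p\in U$ with $\|p\|_\infty\le1$ can be recovered by linear programming from $O(k\log k)$ samples drawn from a suitable distribution. The $\ell_\infty$ error is $(2+\epsilon)\delta$, where $\delta$ bounds the inlier noise. For $\rho>0$ and small $\delta$, this number of samples is optimal for every $U$.**

***Index Terms*—Robust regression; Chebyshev systems; Bernstein inequality; Norming sets.**

## I. Introduction

In robust curve fitting, most samples of an unknown function are slightly wrong and the rest are arbitrary. We use the model of Arora and Khot [AK03], with the polynomials replaced by a known $k$-dimensional space $U$ of continuous real functions on a compact interval $I$. The unknown function is some $p\in U$ with $\|p\|_\infty\le1$.

**Input:** Pairs $(x_1,y_1),\dots,(x_N,y_N)$. Once the $x_i$ are chosen, each index is independently marked as an outlier with probability at most $\rho$. An adversary then picks the $y_i$, subject to $|y_i-p(x_i)|\le\delta$ at the unmarked indices.

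**Output:** A function $q\in U$ close to $p$.

For algebraic and trigonometric polynomials of degree $d$, Guruswami and Zuckerman [GZ16] gave a polynomial-time algorithm with error $O(\delta^{0.99})$, for $\rho$ up to about $1/\log d$ and $\delta$ not too small. For algebraic polynomials, Kane, Karmalkar and Price [KKP17] reached every $\rho<1/2$ and error $(2+\epsilon)\delta$, using $O(d\log d)$ samples from the Chebyshev distribution.

Both works depend on one piece of geometry. In the coordinate $\theta=\arccos x$, a polynomial of degree $d$ bounded by 1 has slope at most $d$. This is Bernstein's inequality. It implies the discrete Remez inequality, which says that $O(d)$ points evenly spread in $\theta$ control the polynomial everywhere. It also explains why one should sample $\theta$ uniformly.

By contrast, the distance of a Reed–Solomon code comes only from counting roots. Over the reals, the spaces with the same root count are classical. We call $U$ a *Chebyshev space* if each nonzero member has at most $k-1$ zeros. Examples include:

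- lacunary polynomials $\sum_j c_jx^{\lambda_j}$ with given exponents, on the positive axis;
- exponential sums $\sum_j c_je^{\lambda_jx}$ with given real rates;
- combinations of Gaussians with given centers and a common width;
- polynomials of degree less than $k$ divided by a given nonvanishing denominator.

These spaces need not behave well under multiplication, so the error-locator polynomials of [GZ16] are unavailable. Their members need not even be differentiable. Does every such space still have its own version of $x=\cos\theta$, and can it be fitted as cheaply as the polynomials?

The answer comes from a geometric theorem. Let $v(x)\in U^*$ denote the functional $h\mapsto h(x)$.

**Theorem 1.** *Let $U$ be a Chebyshev space of dimension $k$ on any interval. For every norm on $U^*$ and all points $x_1<\dots<x_N$,*
$$\sum_{i=1}^{N-1}\left\|\frac{v(x_{i+1})}{\|v(x_{i+1})\|}-\frac{v(x_i)}{\|v(x_i)\|}\right\|\le\frac{\pi^2}{2}(k-1).$$

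The constant $\pi^2/2<5$ cannot be replaced by anything below 4. Taking the norm dual to $\|\cdot\|_\infty$ gives both classical inequalities. Call $A\subset I$ an *$\epsilon$-mesh* if $\max_A|h|\ge(1-\epsilon)\|h\|_\infty$ for all $h\in U$.

**Theorem 2.** *Let $U$ be a Chebyshev space of dimension $k\ge2$ on a compact interval $I$, and let $\epsilon\in(0,1]$.*

1) *$U$ has an $\epsilon$-mesh of at most $5k/\epsilon$ points.*
2) *If $1\in U$, there is an increasing homeomorphism $\theta:I\to[0,\pi]$ such that for all $h\in U$ and $x,x'\in I$,*
$$|h(x)-h(x')|\le\tfrac{\pi}{2}(k-1)\,\|h\|_\infty\,|\theta(x)-\theta(x')|.$$
3) *If $1\in U$ and the members of $U$ have derivatives lying in a Chebyshev space of dimension at most $2k$, then $U$ has an $\epsilon$-mesh of at most $17k/\sqrt\epsilon$ points.*

For polynomials and $\theta=\arccos x$, the constant in part 2 is $k-1$. Part 3 has the same order as the Ehlich–Zeller bound for polynomials [EZ64]. It applies to every space of real exponential sums, after adjoining the exponent 0.

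When $1\in U$, we call the distribution that makes $\theta(x)$ uniform the *Chebyshev distribution of $U$*.

**Theorem 3.** *(Informal) Let $U$ be a Chebyshev space of dimension $k$. Fix $\rho<1/2$, $\epsilon>0$ and a failure probability, and let $\delta>0$. Linear programming finds $q\in U$ with the following guarantees.*

1) *From $O(k\log k)$ samples of a suitable distribution, $\|p-q\|_\infty\le(2+\epsilon)\delta$. If $1\in U$, the Chebyshev distribution of $U$ is suitable.*
2) *If $1\in U$, then from $O(\frac k\eta\log\frac k\eta)$ samples of any unknown distribution, $|p-q|\le(2+\epsilon)\delta$ outside a set of probability $\eta$.*

The algorithms see $U$ only through the values of a basis at the sample points. The distribution in part 1 depends on $U$, and we do not study the cost of computing it.

**Theorem 4.** *(Informal) Fix $\rho\in(0,1/2)$ and $C\ge1$, and let $0<\delta\le1/(30Ck)$. In every $k$-dimensional space, reaching $\ell_\infty$ error $C\delta$ requires $\Omega(k\log k)$ nonadaptive samples.*

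So for small noise, all Chebyshev spaces of dimension $k$ have the same sample complexity, up to constant factors.

*Earlier Work:* In an arbitrary $k$-dimensional space, $O(k)$ points determine the sup norm within a factor $O(\sqrt k)$ [KPUU24], and a constant factor can require exponentially many points [KKT23]. We know of no better earlier bound that covers all Chebyshev spaces. Deriving a mesh from a Bernstein inequality is standard; see [Via13].

Borwein and Erdélyi [BE95] prove a pointwise inequality for differentiable Chebyshev spaces containing the constants. It states that $|h'|\le2\|h\|_\infty|T'|/(1-|T|)$, where $T$ is the equioscillating element of the space. The right side is not integrable, so it does not bound the length.

For real exponential sums, Kroó [Kro22] constructs meshes of size $O(k/\sqrt\epsilon)$ times a logarithm involving the range and separation of the exponents. His mesh serves all exponent sets with those parameters at once. Ours depends on the exponents and has no logarithm.

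For Euclidean norms, Theorem 1 follows from Crofton's formula, with constant $\pi$. Comparing a general norm with a Euclidean one loses a factor $\sqrt k$. For $k=2$, the sharp form is Gołąb's theorem that the unit circle of a normed plane has length at most 8; see [MSW01]. Our proof uses oscillating extremal functions of the kind found in Karlin's snake theorem [KS66], and signs of Cauchy projections, which were studied in [LSH13].

Repeatedly taking medians of residuals, and the two-scenario adversary in our lower bound, are ideas from [KKP17]. For general linear models with random outliers, Diakonikolas, Park and Tzamos [DPT21] treat the case $\delta=0$. Chen, Koehler, Moitra and Yau [CKMY21] give distribution-free mean-square bounds, with lower-order terms that depend on the dynamic range.

## II. The length of a Chebyshev curve

We write $\hat v(x)=v(x)/\|v(x)\|$ for the given norm. If $k=1$, then $\hat v$ is constant, so assume $k\ge2$.

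### A. Classical facts about sign changes

Call a list of at least $k$ vectors in $U^*$ *ordered* if the determinants of all its sublists of length $k$ have the same strict sign. For $x_1<\dots<x_k$, the determinant of $v(x_1),\dots,v(x_k)$ never vanishes, so by continuity its sign is constant. Hence the values of $\hat v$ at increasing points form an ordered list. The following facts are standard [KS66], and a proof is in the appendix.

**Proposition II.1.** *For an ordered list:*

1) *Every nontrivial linear dependence has a subsequence of $k+1$ nonzero coefficients with alternating signs.*
2) *If the values of $h\in U$ on a sublist of length $k+1$ are alternately $\ge0$ and $\le0$, then $h=0$.*

### B. Informal description of the argument

To bound a length by Crofton's method, one finds a random $h\in U$ that changes sign on each arc with probability at least proportional to the length of the arc. Since $h$ changes sign at most $k-1$ times, the total length is $O(k)$. Gaussian coefficients do this for Euclidean norms. We will see that Cauchy coefficients do it for $\ell_1$ norms.

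For general norms, a bound on sign changes is not enough. For even $m$, an Euler tour of the edges of $[-1,1]^m$ lies on the unit sphere of $\ell_\infty^m$ and has length $m2^m$. Yet a hyperplane missing the vertices crosses it only $O(\sqrt m\,2^m)$ times [ON71].

We therefore use the fact that a Chebyshev space has the fewest zeros its dimension allows. This forces the functions that measure the steps of the curve to oscillate almost maximally. We call such functions snakes. Like the shifts of a sine wave, snakes can be sorted by phase. The differences of consecutive snakes then supply $\ell_1$ coordinates in which no step of the curve becomes shorter.

### C. Extremal functions are snakes

Fix $x_1<\dots<x_N$. Adding points cannot decrease the sum in Theorem 1, so assume $N\ge k$. For $h\in U$ put $h_i=\langle h,\hat v(x_i)\rangle$, and let
$$K=\{h\in U:\ |h_i|\le1\text{ for all }i\}.$$
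This is a bounded polytope. It contains the unit ball of the norm on $U$ dual to $\|\cdot\|$. Therefore
$$\max_{h\in K}h_i=1,\qquad \max_{h\in K}(h_{i+1}-h_i)\ge\|\hat v(x_{i+1})-\hat v(x_i)\|.\tag{1}$$

Put $n=k-1$. A *snake* is a function $T\in K$ for which $T_i$ takes the values $+1$ and $-1$ alternately along some $n$ increasing indices, starting with either sign. The snakes form a compact set.

**Lemma II.2.** *For $i<N$ and $(\alpha,\alpha')\ne(0,0)$, the maximum of $\alpha h_i+\alpha'h_{i+1}$ over $K$ is attained at a snake.*

*Proof.* Take $x_i<s<t<x_{i+1}$, and let $h$ maximize the functional $\alpha\hat v(s)+\alpha'\hat v(t)$ over $K$. By linear programming duality,
$$\alpha\hat v(s)+\alpha'\hat v(t)=\sum_j\lambda_j\hat v(x_j),$$
where $h_j=\operatorname{sign}\lambda_j$ whenever $\lambda_j\ne0$.

This is a nontrivial dependence among the values of $\hat v$ at $N+2$ distinct points. By Proposition II.1, it has $k+1$ alternating coefficients. The points $s$ and $t$ are adjacent, so we can delete two consecutive terms of this alternating sequence in such a way that neither $s$ nor $t$ remains. The other $k-1$ terms still alternate, so $h$ is a snake.

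Now let $s\to x_i$ and $t\to x_{i+1}$, and take a convergent subsequence of these snakes. ☐

### D. Sorting the snakes

Extend the indices to $\mathbb Z$ by setting $h_{i+N}=(-1)^nh_i$. Moving the first column of a $k\times k$ determinant to the end multiplies it by $(-1)^n$. So any $N$ consecutive functionals $h\mapsto h_i$ still form an ordered list.

For a snake $T$, we can choose a strictly increasing sequence of *contacts* $(c_j)_{j\in\mathbb Z}$ with
$$T_{c_j}=(-1)^j,\qquad c_{j+n}=c_j+N.$$
This choice defines a *phase* $\Theta:\mathbb Z\to\mathbb R$ of $T$ by
$$\Theta(i)=j+\frac{1-(-1)^jT_i}{2}\in[j,j+1]\qquad\text{for }c_j\le i<c_{j+1}.$$

We have $\Theta(i+N)=\Theta(i)+n$. Also $T_i=\Lambda(\Theta(i))$, where $\Lambda$ is the piecewise linear function with $\Lambda(j)=(-1)^j$, which is 2-Lipschitz. Renumbering the contacts shows that $\Theta+r$ is a phase of $(-1)^rT$ for each integer $r$.

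**Lemma II.3** (Phases do not cross)**.** *If $\Theta,\Theta'$ are phases of snakes $T\ne T'$, then either $\Theta\ge\Theta'$ everywhere or $\Theta\le\Theta'$ everywhere.*

*Proof.* Let $g=T-T'$ and $G=\{i:g_i\ne0\}$. The set $G$ is nonempty and periodic. At the contacts of the two snakes,
$$(-1)^jg_{c_j}\ge0,\qquad(-1)^jg_{c'_j}\le0.\tag{2}$$

For $s<t$ in $G$, let $S(s,t)$ be the largest number of sign changes in $g_s,\dots,g_t$ when the zeros may be given either sign. This count is additive over adjacent ranges with endpoints in $G$. Proposition II.1 allows at most $n$ changes among $N$ consecutive indices, so $S(s,s+N)\le n+1$. Since $g_{s+N}=(-1)^ng_s$, the count has the parity of $n$. Hence
$$S(s,s+N)\le n.\tag{3}$$

For $i\in G$ with $c_j\le i<c_{j+1}$, let $f(i)$ be the element of $\{j,j+1\}$ with $(-1)^{f(i)}g_i>0$. Then $f(i+N)=f(i)+n$. By (2), $f(i)=j$ when $i=c_j$, so in all cases $c_{f(i)-1}<i<c_{f(i)+1}$.

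If $s<t$ and $f(s)<f(t)$, then $g$ weakly alternates along
$$s<c_{f(s)+1}<\dots<c_{f(t)-1}<t.$$
Thus $S(s,t)\ge f(t)-f(s)$ for all $s<t$ in $G$. Apply this to $(s,t)$ and to $(t,s+rN)$ for a large integer $r$. The two lower bounds add up to $rn$, while by (3) the two counts add up to at most $rn$. Therefore
$$S(s,t)=f(t)-f(s).\tag{4}$$

Define $f'$ in the same way from $T'$ and $-g$. It also satisfies (4), so $f-f'$ is constant on $G$. The constant is odd. By symmetry, assume $f\ge f'+1$.

We claim that $c_l\le c'_l$ for every $l$. Suppose instead that $c'_l<c_l$. Choose $s,t\in G$ far to the left and right. By (2), $g$ weakly alternates along
$$s<c'_{f'(s)+1}<\dots<c'_l<c_l<\dots<c_{f(t)-1}<t.$$
This gives $f(t)-f'(s)+1>f(t)-f(s)$ sign changes, contradicting (4).

Now take any $i$, with $c_j\le i<c_{j+1}$ and $c'_{j'}\le i<c'_{j'+1}$. The claim gives $j\ge j'$. If $j>j'$, then $\Theta(i)\ge j\ge\Theta'(i)$. If $j=j'$, then
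$$\Theta(i)-\Theta'(i)=(-1)^{j+1}g_i/2.$$
This is zero for $i\notin G$. For $i\in G$ it is positive, because $f(i)>f'(i)$ forces $f(i)=j+1$. ☐

**Corollary II.4.** *There are $\omega^1,\dots,\omega^M\in U$ such that the vectors $z_i=(\omega^1_i,\dots,\omega^M_i)$ satisfy*
$$\|z_i\|_1=1\quad(1\le i\le N),\qquad\|z_{i+1}-z_i\|_1\ge\|\hat v(x_{i+1})-\hat v(x_i)\|\quad(1\le i<N).$$

*Proof.* By Lemma II.2, finitely many snakes attain all the maxima in (1). Among these keep one representative of each pair $\pm T$, fix one phase for each, and take all integer translates of these phases.

Two of the resulting phases either belong to different snakes or differ by an integer. By Lemma II.3, they are therefore totally ordered. Fix one of them, $\Theta_0$, and list those between $\Theta_0$ and $\Theta_0+1$:
$$\Theta_0\le\Theta_1\le\dots\le\Theta_M=\Theta_0+1.$$
Every chosen phase has a translate in this list, namely its least translate that is $\ge\Theta_0$. So the corresponding snakes $T^0,\dots,T^M=-T^0$ include all the chosen snakes up to sign.

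Put $\omega^l=(T^l-T^{l-1})/2$. Since $\Lambda$ is 2-Lipschitz,
$$\|z_i\|_1\le\sum_l\big(\Theta_l(i)-\Theta_{l-1}(i)\big)=1.$$
On the other hand, $T^l=\sum_{r\le l}\omega^r-\sum_{r>l}\omega^r$. Hence $\|z_i\|_1\ge|T^l_i|$ and $\|z_{i+1}-z_i\|_1\ge|T^l_{i+1}-T^l_i|$ for every $l$. Now use (1). ☐

### E. Random sign changes

**Lemma II.5.** *Let $\xi\in\mathbb R^M$ have independent standard Cauchy coordinates. If $\|z\|_1=\|z'\|_1=1$, then*
$$\Pr\big[\langle\xi,z\rangle\langle\xi,z'\rangle<0\big]\ge\frac{2}{\pi^2}\|z-z'\|_1.$$

*Proof.* Assume $z\ne z'$, and call the probability $P$. For nonzero reals $X,Y$,
$$\int_0^\infty\ln\left|\frac{X+tY}{X-tY}\right|\frac{dt}{t}=\frac{\pi^2}{2}\operatorname{sign}(XY),\tag{5}$$
and the integrand has constant sign. So we may take $X=\langle\xi,z\rangle$ and $Y=\langle\xi,z'\rangle$ and exchange the integral with the expectation.

The variable $X\pm tY$ is distributed as $\|z\pm tz'\|_1\,\xi_1$, and $\mathbb E\ln|\xi_1|$ is finite. Therefore
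$$\frac{\pi^2}{2}(1-2P)=\int_0^\infty\ln\frac{\|z+tz'\|_1}{\|z-tz'\|_1}\frac{dt}{t}\le\int_0^\infty\ln\frac{1+t}{\|z-tz'\|_1}\frac{dt}{t}.$$
Subtracting this from (5) with $X=Y=1$ gives
$$\pi^2P\ge\int_0^\infty\ln\frac{\|z-tz'\|_1}{|1-t|}\frac{dt}{t}.$$

The last integrand is nonnegative, by the triangle inequality. Substitute $t=(1+u)/(1-u)$, so that $dt/t=2\,du/(1-u^2)$. With $F(u)=\frac12\|(1-u)z-(1+u)z'\|_1$, we obtain
$$\pi^2P\ge2\int_{-1}^1\ln\frac{F(u)}{|u|}\,du=2\int_1^\infty\big|\{u\in(-1,1):F(u)>\lambda|u|\}\big|\,\frac{d\lambda}{\lambda}.$$

Let $r=F(0)=\frac12\|z-z'\|_1$. Since $F$ is convex, $F(u)\ge r+su$ for some $s$. Since $F(\pm1)=1$, we have $r+|s|\le1$. So the set in the last integral contains the interval $\big(-\frac r{\lambda+s},\frac r{\lambda-s}\big)$, whose length is at least $2r/\lambda$. Thus $\pi^2P\ge4r$. ☐

*Proof of Theorem 1.* Take the functions of Corollary II.4 and let $h=\sum_l\xi_l\omega^l$, so that $h_i=\langle\xi,z_i\rangle$. Since $h\in U$, at most $k-1$ of the indices $1\le i<N$ have $h_ih_{i+1}<0$. Taking expectations and using Lemma II.5,
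$$k-1\ge\frac2{\pi^2}\sum_{i=1}^{N-1}\|z_{i+1}-z_i\|_1\ge\frac2{\pi^2}\sum_{i=1}^{N-1}\|\hat v(x_{i+1})-\hat v(x_i)\|.\qquad☐$$

To see that the constant must be at least 4, take the trigonometric polynomials of degree at most $d$ on $[0,2\pi)$, so that $k=2d+1$. Norm them by their maximum modulus on $4d$ equally spaced points starting at 0, and use the dual norm on $U^*$. Suitable shifts of $\sqrt2\cos dx$ take the values $1,1,-1,-1,\dots$ at these points. So cyclically consecutive evaluations are unit vectors at distance 2, and the curve has length at least $8d=4(k-1)$. We do not know whether 4 is the best constant.

### F. Bernstein and Remez inequalities

*Proof of Theorem 2.* Give $U^*$ the norm dual to $\|\cdot\|_\infty$. Then $\|v(x)\|\le1$, and the continuous curve $\hat v$ has length $L\le\frac{\pi^2}2(k-1)<5(k-1)$.

1) Cut $I$ into at most $5k/\epsilon$ closed intervals, on each of which $\hat v$ has length at most $\epsilon$. In each interval pick a point $a$ maximizing $\|v(a)\|$. For $x$ in the same interval,
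$$|h(x)|\le\|v(a)\|\,\big(|\langle h,\hat v(a)\rangle|+\epsilon\|h\|_\infty\big)\le|h(a)|+\epsilon\|h\|_\infty.$$

2) Since $1\in U$, we have $\hat v=v$. This curve is injective because $k\ge2$. Let $\theta$ be its arc length, scaled to have range $[0,\pi]$. Then $\|v(x)-v(x')\|\le\frac L\pi|\theta(x)-\theta(x')|$, as required.

3) Let $V$ be the Chebyshev space containing the derivatives, and let $e(x)\in V^*$ be evaluation at $x$. Fix any norm $\|\cdot\|_0$ on $V^*$, and for $\kappa>0$ define the norm
$$\|f\|_\kappa=\max\{f(h'):h\in U,\ \|h\|_\infty\le1\}+\kappa\|f\|_0.$$
Put $\sigma(x)=\|e(x)\|_\kappa=\|v'(x)\|+\kappa\|e(x)\|_0$. Since $\int_I\|v'\|=L$, we can choose $\kappa$ so that $\int_I\sigma\le5k$. By Theorem 1 applied to $V$, the curve $e/\sigma$ has length at most $10k$.

Cut $I$ into intervals on each of which both $\int\sigma$ and the length of $e/\sigma$ are at most $\sqrt\epsilon$. This can be done with a set $A$ of at most $17k/\sqrt\epsilon$ endpoints, including those of $I$.

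Suppose $|h(x)|=\|h\|_\infty=1$ with $x\notin A$. Then $h'(x)=0$, so $|h'|\le\sqrt\epsilon\,\sigma$ on the interval containing $x$. Thus $h$ changes by at most $\epsilon$ between $x$ and a point of $A$. ☐

## III. Robust curve fitting in a Chebyshev space

In this section $\delta,\epsilon\in(0,1]$ and $\gamma=\epsilon/12$.

### A. Assumption on the noise

Sort the samples so that $x_1\le\dots\le x_N$, breaking ties by the original index. Divide them into *blocks* of consecutive indices. Call $i$ *accurate* if $|y_i-p(x_i)|\le\delta$. Until Section III-D, we assume only that *more than half of the indices in each block are accurate*.

### B. An algorithm that shrinks a polytope

The algorithm keeps an interval $J_i$ known to contain $p(x_i)$ for each $i$. These intervals cut out a set $P$ of candidates, and $P-P$ defines a seminorm on $U^*$. We have no control over the shape of $P$, so it matters that Theorem 1 holds for every norm.

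**Robust Chebyshev Curve Fit Algorithm:**

INPUT: The $y_i$, the values of a basis of $U$ at the $x_i$, the blocks, and $\delta,\epsilon$.

DESIRED OUTPUT: A function $q\in U$ close to $p$.

1) Set $J_i=[-1,1]$ for all $i$.
2) Let $P=\{f\in U:f(x_i)\in J_i\text{ for all }i\}$. Find some $q\in P$, and compute the widths $w_i=\max_{h\in P-P}h(x_i)$.
3) Call a block $B$ *open* if $w_i>(2+\epsilon)\delta$ for all $i\in B$. Call an open block *flat* if
$$\left|\frac{h(x_i)}{w_i}-\frac{h(x_j)}{w_j}\right|\le\gamma\qquad\text{for all }i,j\in B\text{ and }h\in P-P.$$
If no open block is flat, output $q$ and stop.
4) Otherwise take a flat open block $B$ and an index $j\in B$ of least width. Let $r$ be a median of the numbers $r_i=(y_i-q(x_i))/w_i$ for $i\in B$. Form the interval with center $q(x_j)+rw_j$ and radius $\delta+\gamma w_j$, and round its ends outward to multiples of $\gamma\delta$. Replace $J_j$ by its intersection with this interval, and return to Step 2.

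### C. Analysis

**Lemma III.1.** *The function $p$ always lies in $P$. The algorithm stops after $O(N\epsilon^{-1}\log(2/\delta))$ rounds, each solving $O(N^2)$ linear programs. On rational input, it runs in time polynomial in the input length and $1/\epsilon$.*

*Proof.* Initially $p\in P$. In Step 4, put $h=p-q\in P-P$. For an accurate $i\in B$, flatness and the choice of $j$ give
$$\left|r_i-\frac{h(x_j)}{w_j}\right|\le\frac\delta{w_i}+\gamma\le\frac\delta{w_j}+\gamma.$$
Accurate indices are a majority, so the median $r$ obeys the same bound. Hence the new interval contains $p(x_j)$.

Since $w_j>(2+\epsilon)\delta$, the new interval has length at most
$$2\delta+2\gamma w_j+2\gamma\delta\le\left(1-\frac\epsilon3+3\gamma\right)w_j=(1-\gamma)w_j.$$
The widths are initially at most 2 and never increase. So each index is chosen at most $1+\gamma^{-1}\ln(1/\delta)$ times.

Steps 2 and 3 consist of linear programs over $P$ or $P\times P$. Every endpoint of a $J_i$ is $\pm1$ or a multiple of $\gamma\delta$ in $[-1,1]$, so bit lengths remain polynomial. ☐

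**Lemma III.2.** *When the algorithm stops, fewer than $60k/\epsilon$ blocks are open.*

*Proof.* An open block that is not flat contains two distinct points. This settles the case in which the $x_i$ take fewer than $k$ values.

Otherwise $P$ is bounded, and $\|f\|_P=\max_{h\in P-P}f(h)$ is a seminorm on $U^*$ with $\|v(x_i)\|_P=w_i$. Each open block contains a pair $i<j$ with
$$\|v(x_i)/w_i-v(x_j)/w_j\|_P>\gamma.$$
Pairs from different blocks span intervals with disjoint interiors.

Theorem 1 also holds for a seminorm that is positive at the points in question: add a small multiple of a norm and pass to the limit. So there are at most $\frac{\pi^2}2(k-1)/\gamma<60k/\epsilon$ open blocks. ☐

**Lemma III.3.** *Suppose that for each $x\in I$ there is a block $B$ such that*
$$|h(x)-h(x_i)|\le\tfrac\gamma4\|h\|_\infty\qquad\text{for all }i\in B\text{ and }h\in U.$$
*Then the output satisfies $\|p-q\|_\infty\le(2+2\epsilon)\delta$.*

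*Proof.* The sample points form a $\gamma/4$-mesh, so $P$ is bounded. For the final $P$, let $W=\max_{h\in P-P}\|h\|_\infty$. We may assume $W>0$. Choose $x$ with $\|v(x)\|_P=W$, and let $B$ be its block.

For $i\in B$ we have $\|v(x)-v(x_i)\|_P\le\gamma W/4$. It follows that $|W-w_i|\le\gamma W/4$, and so
$$\|v(x)/W-v(x_i)/w_i\|_P\le\gamma/2.$$
Thus $B$ would be flat if it were open. So some $i\in B$ has $w_i\le(2+\epsilon)\delta$, and
$$\|p-q\|_\infty\le W\le\frac{(2+\epsilon)\delta}{1-\gamma/4}\le(2+2\epsilon)\delta.\qquad☐$$

### D. Random errors

**Theorem 3.** *Let $U$ be a Chebyshev space of dimension $k\ge2$ on a compact interval, and let $p\in U$ satisfy $\|p\|_\infty\le1$. Let $\rho<1/2$ and $\delta,\epsilon,\eta,\beta\in(0,1]$. Draw $N=mb$ independent points from a distribution $\mu$, where*
$$b=\big\lceil8(1-2\rho)^{-2}\ln(2m/\beta)\big\rceil.$$
*By solving $\mathrm{poly}(N,1/\epsilon,\log(2/\delta))$ linear programs, one can find $q\in U$ for which the following holds with probability at least $1-\beta$.*

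1) *For a suitable $m=O(k/\epsilon)$ and a suitable $\mu$, both depending only on $U$ and $\epsilon$, we have $\|p-q\|_\infty\le(2+\epsilon)\delta$. If $1\in U$, then $\mu$ can be the Chebyshev distribution of $U$.*
2) *If $1\in U$ and $m=\lceil132k/(\epsilon\eta)\rceil$, then for any given $\mu$, unknown to the algorithm,*
$$\mu\{x:|p(x)-q(x)|>(2+\epsilon)\delta\}\le\eta.$$

*Proof.* First suppose $1\in U$, and run the algorithm with $m$ blocks of size $b$. By Hoeffding's inequality, the assumption of Section III-A fails with probability at most $me^{-b(1-2\rho)^2/2}\le\beta/2$.

Generate the $x_i$ by applying the quantile function of $\mu$ to uniform points of $[0,1]$, and cut $[0,1]$ into $m$ equal cells. By a Chernoff bound, every cell receives at least $b/2$ points, except with probability $me^{-b/8}\le\beta/2$. The preimage of an interval $J\subset I$ contains at least $m\mu(J)-2$ cells. So if $J$ contains $s$ samples, then
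$$\mu(J)\le\frac{2s/b+2}{m}.\tag{6}$$
Assume from now on that neither failure occurs.

For part 1, let $\mu$ be the Chebyshev distribution. It has no atoms, so the samples are almost surely distinct. Each $x\in I$ then lies in an interval containing one whole block and no other sample. By (6), this interval has measure at most $4/m$, so the curve $v$ has length at most $20k/m$ on it. Lemma III.3 applies once $m\ge960k/\epsilon$. Running the algorithm with $\epsilon/2$ in place of $\epsilon$ gives the claim.

For part 2, let $E=\{x:|p(x)-q(x)|>(2+\epsilon)\delta\}$. The two functions $p-q\pm(2+\epsilon)\delta$ lie in $U$. If either is identically zero, then $E$ is empty. Otherwise they have at most $2(k-1)$ zeros in total, so $E$ is a union of fewer than $2k$ disjoint intervals.

A block contained in $E$ is open, because $|p(x_i)-q(x_i)|\le w_i$. Each interval of $E$ meets at most two blocks that it does not contain. By Lemma III.2, $E$ therefore contains at most $(60k/\epsilon+4k)b$ samples. Summing (6) over its intervals gives
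$$\mu(E)\le\frac{120k/\epsilon+12k}{m}\le\eta.$$

It remains to prove part 1 when $1\notin U$. Let $\mu$ be uniform on an $\epsilon/3$-mesh $A$ of size $m\le15k/\epsilon$. By the Chernoff and Hoeffding bounds, with probability at least $1-\beta$ every point of $A$ is drawn at least $b/2$ times and has a majority of accurate values. The median at each point is then within $\delta$ of $p$.

One linear program finds $q\in U$ within $\delta$ of all these medians. It is feasible because $p$ is a solution, and
$$\|p-q\|_\infty\le\frac{2\delta}{1-\epsilon/3}\le(2+\epsilon)\delta.\qquad☐$$

### E. The number of samples is optimal

For polynomials, the following bound is due to [KKP17], who use explicit localized polynomials. In a general space, we obtain localized functions from orthogonal projections.

**Theorem 4.** *Fix $\rho\in(0,1/2)$ and $C\ge1$, and let $k$ be sufficiently large. Let $U$ be any $k$-dimensional space of continuous functions on $I$, and let $0<\delta\le1/(30Ck)$. Suppose that*
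$$N\le\frac{k\ln k}{36C^2\ln(1/\rho)}$$
*points are chosen nonadaptively, possibly at random, and each is independently an outlier with probability $\rho$. Then for every algorithm there are an adversary and a $p\in U$ with $\|p\|_\infty\le1$ such that $\|p-q\|_\infty>C\delta$ with probability at least $1/3$.*

*Proof.* Fix the sample points. We first show that, with probability $1-o(1)$, some $h\in U$ has $\|h\|_\infty=3C\delta$ and satisfies $|h(x_i)|\le\delta$ at every unmarked index. This is immediate if a nonzero member of $U$ vanishes at all the samples. Otherwise regard $U$ as a subspace of $\mathbb R^N$, and put $s=18C^2N/k$.

Let $V\subset U$ have dimension at least $k/2$, and let $\Pi$ be the orthogonal projection onto $V$. Some diagonal entry has $\Pi_{ii}\ge k/(2N)$. The vector $g=\Pi e_i$ satisfies $\|g\|_2^2=g_i=\Pi_{ii}$. Hence
$$S=\{j:|g_j|>g_i/(3C)\}$$
has at most $9C^2/\Pi_{ii}\le s$ elements.

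Start with $V=U$, and repeatedly pass to the subspace of $V$ vanishing on $S$. This produces at least $k/(2s)$ disjoint sets $S$. Each consists entirely of outliers with probability at least $\rho^s\ge k^{-1/2}$. So at least one does, except with probability $\exp(-\sqrt k/(2s))=o(1)$. Rescaling the corresponding $g$ gives $h$.

Now draw $p$ uniformly from the unit ball $\mathcal B$ of $(U,\|\cdot\|_\infty)$. Condition on sample points and marks for which $h$ exists. The adversary tosses a fair coin and reports the values of $f=p$ or of $f=p+h$. Both reports are legal.

In the first case, success means $\|q-f\|_\infty\le C\delta$. In the second, it means $\|q-f+h\|_\infty\le C\delta$. These two conditions are incompatible.

The two laws of $f$ are uniform on $\mathcal B$ and on $\mathcal B+h$. Both sets contain $(1-3C\delta)\mathcal B$, so the laws have total variation distance at most $3Ck\delta\le0.1$. The overall success probability is therefore at most $0.55+o(1)$. By averaging, the same bound holds for some fixed $p$. ☐

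## Appendix

*Proof of Proposition II.1.* 1) Any $k$ vectors of the list are independent, so at least $k+1$ coefficients are nonzero. Suppose these coefficients change sign at most $k-1$ times. Then the nonzero terms can be split into exactly $k$ consecutive nonempty groups, each having coefficients of one sign. By multilinearity, the determinant of the $k$ group sums is a sum of nonzero terms of a common sign. So the group sums are independent, although they add up to zero. This is a contradiction.

2) The $k+1$ vectors have a nontrivial dependence. By part 1, its coefficients are all nonzero and alternate in sign. Applying it to $h$ writes zero as a sum of terms that are all nonnegative or all nonpositive. Each term therefore vanishes. Since the vectors span $U^*$, we get $h=0$. ☐
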